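# Learning as filtering with many synapses: spike-timing dependent plasticity from the exact posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning as filtering, a neuron tracks the drifting weights of a tutor by Bayesian inference from input and output spikes. The exact filter is intractable, so its predictions for spike timing have been read off Gaussian approximations with one or two synapses. There, the depression lobe of spike-timing dependent plasticity (STDP) required an added hidden bias that relaxes as fast as the membrane.

Here we analyse the exact filter, in its steady state, as the number of weak synapses tends to infinity. We assume independent Poisson inputs, exponential postsynaptic potentials, and an increasing gain whose logarithm has bounded first and second derivatives. The weights may follow any slow stationary process with bounded moments and a concentrated norm. They need not be Gaussian, independent or Markov.

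We prove that the posterior of the membrane potential becomes that of a one-dimensional model. In it, all weight uncertainty acts as an Ornstein–Uhlenbeck bias with exactly the membrane time constant. This yields the leading-order effect of a presynaptic spike on the posterior of the weights. Suppose further that the gain is convex and log-concave and that weight uncertainty does not vanish. Then, with probability tending to one, the interaction of an inserted spike pair is potentiating for pre-before-post and depressing for post-before-pre. Uncertainty does not vanish for Ornstein–Uhlenbeck weights whose time constant is at most proportional to the number of synapses. Finally, independent sampling of synaptic amplitudes generates the prior of the same bias.

## Significance statement

Bayesian theories of plasticity are usually tested through approximate learning rules, which makes it hard to tell whether a prediction belongs to the principle or to the approximation. For a neuron with many weak synapses, slow weights and independent Poisson inputs, we derive the effect of single spikes from Bayes' rule itself. If the gain is convex and log-concave and the weights remain uncertain, both lobes of STDP follow without any added mechanism.

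## 1 Introduction

Many synapses strengthen when a presynaptic spike precedes a postsynaptic one and weaken when the order is reversed [1, 2]. Normative models account readily for the potentiation lobe, since an earlier input can help to cause an output spike. The depression lobe has been harder to explain. In likelihood-based models it depends on which constraints are added to the task [3].

Bayesian accounts of plasticity ask synapses to infer a drifting set of target weights [4]. Jegminat and Pfister [5] formulated this as a continuous-time filtering problem for a spiking neuron and derived a Gaussian approximation, the Synaptic Filter. With one synapse, their rule has no timing-dependent depression. The lobe appears once the generative model contains a hidden Ornstein–Uhlenbeck (OU) bias, whose time constant they set equal to that of the membrane.

Their work leaves several questions open. Real neurons have thousands of synapses, and they suggest that most of these might be aggregated into the bias. They choose Gaussian weights because priors that obey Dale's law are less tractable. They also note that excitatory postsynaptic potentials (EPSPs) sampled one at a time cannot express weight correlations. Behind all three lies the question of what exact Bayesian learning does with a pair of spikes in a neuron of realistic size.

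Here we answer this question in the limit of many synapses, for independent Poisson inputs and slow stationary weights. First, aggregation becomes exact, and the fast bias emerges with the assumed time constant from a model that contains none. Secondly, the response of the posterior to a presynaptic spike has the same form for every admissible weight prior. Thirdly, for convex and log-concave gains this response has both lobes of STDP whenever the weights remain uncertain. Finally, independent EPSP sampling generates the prior of the bias.

## 2 Results

### 2.1 A generative model with many synapses

Time is measured in units of the membrane time constant, and the EPSP kernel is $\epsilon(t)=e^{-t}\mathbf 1_{t\ge0}$. The inputs $X_1,\dots,X_d$ are independent Poisson processes on $\mathbb R$ with fixed rate $\nu>0$. Write $dM_i=dX_i-\nu\,dt$. The tutor has weights $w_t\in\mathbb R^d$, mean drive $b_t\in\mathbb R$ and membrane potential

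$$u_t=\int_{-\infty}^t\epsilon(t-s)\big(b_s\,ds+d^{-1/2}w_s^\top dM_s\big).\tag{1}$$

Given $(w,b,X)$, the output spike train $N$ is Poisson with rate $g(u_t)$. Let $Q(y,y')=\frac{\nu}{2d}y^\top y'$. We make two assumptions throughout.

**(G)** The gain $g$ is positive and $C^2$. The function $\psi=g'/g$ is strictly positive, and $\psi$ and $\psi'$ are bounded.

**(W)** For each $d$, $(w_t,b_t)$ is a stationary measurable process independent of $X$. As $d\to\infty$:

- $\mathbb E|b_0|^p$ and $\max_i\mathbb E|w_{i,0}|^p$ stay bounded, for every $p$;
- $Q(w_0,w_0)$ converges in probability to a constant $q>0$;
- $\mathbb E(b_t-b_0)^2$ and $\max_i\mathbb E(w_{i,t}-w_{i,0})^2$ tend to zero, uniformly for bounded $t$.

Assumption (G) covers exponential, softplus and logistic gains. The last part of (W) excludes any fast hidden bias. The main example is

$$w_{i,t}=\omega_i(t/\tau_d),\qquad b_t=\nu d^{-1/2}\sum_i\big(w_{i,t}-\mathbb E\,w_{i,t}\big),\qquad\tau_d\to\infty,\tag{2}$$

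where the $\omega_i$ are independent copies of a nonzero, stationary, mean-square continuous process $\omega$ with all moments finite. For a centred OU process and exponential gain, this is the leaky integrator of [5], with the same $d^{-1/2}$ scaling and no bias. Log-normal and two-state synapses are also covered, with their average drive cancelled by constant inhibition.

Let $\mathcal F_t$ be generated by all input and output spikes in $(-\infty,t]$. The *exact filter* is the conditional law given $\mathcal F_t$. We write $\mu_t$ and $\Sigma_t$ for the posterior mean and covariance of $w_t$, and $\hat b_t$ for the posterior mean of $b_t$. The filter is read out at time $0$, where we drop the time index. Posterior expectation and covariance at that time are denoted by $\langle\cdot\rangle$ and $\operatorname{Cov}$.

### 2.2 Weight uncertainty acts as a bias with the membrane time constant

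Define

$$\bar u_t=\int_{-\infty}^t\epsilon(t-s)\big(\hat b_s\,ds+d^{-1/2}\mu_s^\top dM_s\big),\qquad v_t=\frac{\nu}{2d}\operatorname{tr}\Sigma_t .\tag{3}$$

Thus $\bar u$ is the student's potential when every spike is transmitted with the posterior mean weight just before its arrival. The number $v=v_0$ measures the total weight uncertainty.

The *reduced model* treats $\bar u$ and $v$ as given and sets $u=\bar u+\zeta$. Its only hidden variable is a stationary OU bias with

$$\mathbb E\,\zeta_t=0,\qquad\mathbb E\,\zeta_s\zeta_t=v\,e^{-|t-s|}.$$

Its posterior, based on the last $L$ time units, is

$$\Pi_L(\phi)=\frac{\mathbb E_\zeta[\phi(\bar u+\zeta,N)\,\Lambda(\bar u+\zeta)]}{\mathbb E_\zeta[\Lambda(\bar u+\zeta)]},\qquad
\Lambda(u)=\exp\int_{(-L,0]}\big[\log g(u_s)\,dN_s-(g(u_s)-1)\,ds\big].\tag{4}$$

We write $A\approx B$ if $\lim_{L\to\infty}\limsup_{d\to\infty}\mathbb P(|A-B|>\eta)=0$ for every $\eta>0$.

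**Theorem 1 (aggregation is exact).** *Assume (G) and (W). Let $\phi(u,N)$ be a bounded measurable function of the potential and the output spikes on a fixed interval $[-T,0]$. Suppose it is Lipschitz in $u$ for the supremum norm, uniformly in $N$. Let $f=f_d$ be any function of the path $(w,b)$ with $|f|\le1$. Then*

$$\langle f\,\phi(u,N)\rangle\approx\langle f\rangle\,\Pi_L(\phi).$$

With $f=1$, the theorem says that the posterior of the recent potential is that of the reduced model. The time constant of the bias is not a parameter, because errors in the weights reach the membrane through the same kernel as the weights themselves.

A central limit theorem alone does not give this result. The posterior has been fitted to the very inputs that make up the recent potential, and (W) does not require it to be unimodal. The proof is in Sections 5.1–5.4.

### 2.3 The exact filter responds to spikes by a three-factor rule

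Insert a presynaptic spike at synapse $i$ at a fixed time $a<0$, and keep all other spikes unchanged. Let $\langle\cdot\rangle^+$ be the exact filter for the modified data. Define

$$S_a(u,N)=\int_{(a,0]}\epsilon(s-a)\big[\psi(u_s)\,dN_s-g'(u_s)\,ds\big],\qquad D_{a,L}(N)=\Pi_L(S_a).\tag{5}$$

**Theorem 2 (learning rule).** *Assume (G) and (W). Let $f=f_d$ be a function of the path $(w,b)$ whose moments of every order are bounded in $d$. Then*

$$\sqrt d\,\big(\langle f\rangle^+-\langle f\rangle\big)\approx\operatorname{Cov}(f,w_i)\,D_{a,L}(N).\tag{6}$$

For $g(u)=g_0e^{\beta u}$ and $f=w_j$, this reads

$$\sqrt d\,(\mu_j^+-\mu_j)\approx\beta\,\Sigma_{ji}\int_{(a,0]}\epsilon(s-a)\,(dN_s-\hat g_s\,ds),\qquad\hat g_s=\Pi_L(g(u_s)).$$

The covariance, presynaptic trace and prediction error of the Synaptic Filter all appear, without any Gaussian assumption. The expected rate is now that of the reduced model, and it is revised by spikes after time $s$.

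Applying (6) to $w_i$ and $w_i^2$ gives

$$\sqrt d\,(\Sigma_{ii}^+-\Sigma_{ii})\approx\langle(w_i-\mu_i)^3\rangle\, D_{a,L}(N).$$

At this order, the variance of a skewed posterior changes in proportion to the mean. The variance decrease predicted in [5] is of order $1/d$ in this scaling, which (6) does not resolve.

### 2.4 The exact filter exhibits both lobes of STDP

Now also insert a postsynaptic spike at time $t$, and write $N+t$ for the resulting train. The STDP window of the reduced model is

$$W_L(a,t)=D_{a,L}(N+t)-D_{a,L}(N),$$

with the same $\bar u$ and $v$ in both terms.

**Theorem 3 (the window).** *Assume (G). Fix $L$, $v>0$, a bounded measurable path $\bar u$, a finite spike train $N$ and distinct times $a,t\in(-L,0)$.*

*(a) If $g$ is convex and log-concave, then $W_L(a,t)>0$ for $a<t$ and $W_L(a,t)<0$ for $t<a$.*

*(b) For $t<a$ and $v\to0$,*

$$W_L(a,t)=-v\,\psi(\bar u_t)\,e^{-(a-t)}\int_{(a,0]}e^{-2(s-a)}\big[g''(\bar u_s)\,ds-\psi'(\bar u_s)\,dN_s\big]+o(v).\tag{7}$$

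*If $g$ is not convex, or not log-concave, the conclusion of (a) fails for some $v$, $\bar u$ and $N$.*

*(c) For $g(u)=g_0e^{\beta u}$,*

$$0<\beta\epsilon(t-a)-W_L(a,t)\le\beta\int_a^0e^{-(s-a)}\,\hat g_s\Big(e^{\beta^2ve^{-|s-t|}}-1\Big)ds.\tag{8}$$

*The ratio of the last two expressions tends to one as $g_0\to0$.*

In the reduced model, then, the classical signs hold on every background precisely for convex, log-concave gains. This is the class known for making point-process likelihoods concave [6].

For the exact filter, let $\Delta_j(a,t)$ be the pair interaction in the mean of weight $j$:

$$\Delta_j(a,t)=\mu_j^{\text{pre and post}}-\mu_j^{\text{pre only}}-\mu_j^{\text{post only}}+\mu_j .$$

The presynaptic spike is still at synapse $i$. The subtracted terms each depend on only one of the two times.

**Theorem 4 (STDP).** *Assume (G) and (W). Fix $a\in(-T,0)$, and draw $t$ independently from a fixed bounded density on $(-T,0)$. Then*

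$$\sqrt d\,\Delta_j(a,t)\approx\Sigma_{ji}\,W_L(a,t).\tag{9}$$

*If $g$ is convex and log-concave, then for every $\eta>0$ and every sequence $\delta_d\to0$,*

$$\mathbb P\Big(v\ge\eta,\ \ \Sigma_{ii}\ge\eta,\ \ \operatorname{sgn}(t-a)\sqrt d\,\Delta_i(a,t)\le\delta_d\Big)\longrightarrow0.\tag{10}$$

The density may describe an arbitrarily small jitter around a chosen time. By (10), both lobes are present at order $d^{-1/2}$ as long as uncertainty remains. By (9), the heterosynaptic window is a multiple of the homosynaptic one, as found in the simulations of [5].

**Proposition 5 (uncertainty persists).** *Assume (G). In example (2), let $\tau_d=O(d)$ and let $\omega$ be Markov with conditional differential entropy $H(\omega(1)\mid\omega(0))>-\infty$. Suppose that $\omega$ is centred Gaussian or that $g$ grows at most polynomially. Then $1/v$ and $1/\Sigma_{ii}$ are bounded in probability.*

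In particular, take the generative model of [5], remove its bias, and let the weight time constant grow at most linearly in $d$. The exact filter then has the classical STDP sign, for both spike orders, with probability tending to one. The same holds for log-normal weights, $\omega=e^{\mathrm{OU}}$, with a softplus gain.

### 2.5 Independent EPSP sampling generates the bias

Under the sampling hypothesis [4, 5], every spike at synapse $i$ is transmitted with an independent amplitude drawn from $\mathcal N(\mu_{i,t},\Sigma_{ii,t})$. Let $u^{\rm s}$ be $\bar u$ with this amplitude noise added.

**Proposition 6 (sampling).** *Assume (G) and (W). Conditionally on $\mathcal F_0$, one can couple $u^{\rm s}$ with the prior bias $\zeta$ of the reduced model so that $\sup_{[-L,0]}|u^{\rm s}-\bar u-\zeta|\to0$ in probability, for every $L$.*

Sampling from marginals therefore supplies the prior in (4), although it ignores weight correlations. These correlations are not negligible in total. In example (2), Lemma 9 below gives $d^{-1}\sum_{i,j}\Sigma_{ij}\to0$, so the off-diagonal entries cancel the trace to leading order.

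## 3 Discussion

With many synapses, the fast bias of [5] follows from the filtering problem itself. This gives depression a simple reading. An output spike suggests that the other synapses are currently driving the neuron harder than the student believed. That belief fades on the time scale of the EPSP. An input arriving in the meantime meets a higher expected rate, so the same later output counts more strongly against its weight. For small uncertainty, (7) shows that depression is proportional to the summed variance of all synapses, as well as to that of the stimulated one.

The results have limits. They require independent Poisson inputs and an exponential kernel, and they give no rate of convergence. They do not compute $v$, nor sum the many small heterosynaptic terms into a closed local algorithm. The window describes an intervention with all other spikes held fixed, as in a pairing protocol. By (8), depression is shallow at low firing rates, and we make no claim of a quantitative fit to experiments.

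The closest work is [5], which proposed both the bias mechanism and aggregation. The reduced model is the filtering problem of the Know-Thy-Neighbour theory [7] with a known drive added. Treating the other synapses as Gaussian noise goes back to the cavity method [8] and to Bayesian online learning [9]. It is also used in [4], where inputs are independent across time steps and no timing window arises.

Rigorous descriptions of high-dimensional posteriors are available for static parameters with independent samples [10–12], and for linear observations with autoregressive inputs [13]. Those works determine errors or parameter marginals. The present results concern the response to single spikes, with drifting weights, temporally correlated input traces and point-process observations.

The proofs adapt several known ideas. Lemma 9 resembles pinning arguments [14], with the filter's own observations doing the pinning. The use of two posterior samples follows the theory of random projections [15]. Lemma 11 combines the relative-entropy and observability approaches to filter stability [16, 17]. Lemma 7 is the path-switching argument of Karlin and McGregor [18].

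## 4 Materials and Methods

### 4.1 Bayes' rule and its continuity

Posterior moments inside stochastic integrals are taken in their predictable versions. The constant $C$ may change from line to line. For an interval $J$, $\Lambda_J$ is the likelihood in (4) restricted to $J$.

Let $\mathsf P$ be the law of a unit-rate Poisson process on $(-L,0]$. As a function of $N$, $\Lambda(u)$ is the density with respect to $\mathsf P$ of the Poisson process with rate $g(u)$. Inputs after $-L$ are independent of the weights and of $\mathcal F_{-L}$. Hence the filter at time $0$ is the law of the weight path given $\mathcal F_{-L}$, reweighted by $\Lambda(u)$. This formula also defines the filter when spikes are inserted.

We use two continuity properties.

**(C1)** Let $\pi_n\to\pi$ weakly as laws of $(f,u)$ on $[-1,1]\times D[-L,0]$, where $D$ is Skorokhod space, and let $\pi$ be carried by continuous paths. Let $\Phi(f,u,N)$ be bounded, and continuous in $(f,u)$ for the supremum norm. Then $\pi_n(\Phi\Lambda)\to\pi(\Phi\Lambda)$ in $L^1(\mathsf P)$.

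Indeed, coupling two Poisson processes gives $\|\Lambda(u)-\Lambda(u')\|_{L^1(\mathsf P)}\le2\int|g(u)-g(u')|$. The claim follows from Skorokhod's representation and dominated convergence. Since $\pi(\Lambda)>0$, the posterior averages $\pi_n(\Phi\Lambda)/\pi_n(\Lambda)$ converge in $\mathsf P$-probability.

**(C2)** Restrict $\|\bar u\|_\infty$, $v$ and the number of spikes to bounded sets. Then $\Pi_L(\phi)$ and $\Pi_L(S_a)$ are uniformly continuous in $(\bar u,v)$, uniformly in $N$. At continuous $\bar u$, $\Pi_L(S_a)$ is also continuous in the spike times, away from $-L$, $a$ and $0$.

To see this, write $\zeta=\sqrt v\,\xi$ with $\xi$ a standard OU process. The integrands in (4) are dominated by the integrable variable $Ce^{C\|\xi\|_\infty}$, and the denominator is bounded below.

### 4.2 Posterior correlations of the bias are positive

We allow a general initial law, as needed for Theorem 4. Let $\zeta$ be an OU process on $[-T,0]$ with stationary variance $v>0$, started from a law $p_0$. Let $\Pi$ be its law reweighted by a positive integrable weight of the form $\exp\int\ell(r,\zeta_r)\,m(dr)$, with $m$ a finite measure. The likelihood $\Lambda(\bar u+\zeta)$ has this form.

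**Lemma 7.** *Let $-T<s\le t\le0$, and let $\chi_1,\chi_2$ be nondecreasing and nonconstant. If $\chi_1(\zeta_s)$, $\chi_2(\zeta_t)$ and their product are $\Pi$-integrable, their covariance under $\Pi$ is strictly positive.*

*Proof.* Take independent paths $\zeta,\zeta'$ from $\Pi$. Twice the covariance is the mean of

$$\big(\chi_1(\zeta_s)-\chi_1(\zeta_s')\big)\big(\chi_2(\zeta_t)-\chi_2(\zeta_t')\big).$$

If the paths meet in $[s,t]$, exchange them after their first meeting there. The exchange preserves the prior law of the pair, by the strong Markov property. It also preserves the product of the two weights. It reverses the sign of the expression above, so meeting pairs contribute zero.

Paths that do not meet keep their order and contribute a nonnegative amount. For large $K$, the contribution is strictly positive when $\zeta>K$ and $\zeta'<-K$ throughout $[s,t]$. This event has positive probability. ∎

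### 4.3 The sign of the window

We prove Theorem 3(a) on $[-T,0]$, for any log-concave $p_0$ with all exponential moments finite. Point masses are allowed. The theorem is the case $T=L$, $p_0=\mathcal N(0,v)$. Write $W$ for the window. Inserting a postsynaptic spike reweights $\Pi$ by $g(u_t)$.

**Post before pre.** For $t<a$, the inserted spike does not enter $S_a$. Therefore

$$W(a,t)=\frac{\operatorname{Cov}_\Pi(S_a,g(u_t))}{\Pi(g(u_t))}.\tag{11}$$

The function $\psi$ is nonincreasing. The function $g'$ is nondecreasing, and it is nonconstant because a positive, strictly increasing function on $\mathbb R$ cannot be affine. Applying Lemma 7 to each term of (5) gives $W(a,t)<0$.

**Pre before post.** We rewrite $\Pi(S_a)$ in terms of the past. Define

$$\alpha(z)\,dz=\mathbb E[\Lambda_{(-T,a]};\,\zeta_a\in dz],\qquad h(z)=\mathbb E[\Lambda_{(a,0]}\mid\zeta_a=z].$$

The posterior density of $\zeta_a$ is proportional to $\alpha h$.

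Both functions are positive and log-concave. Indeed, $\Lambda$ is log-concave in the path, and the OU transition density is jointly log-concave. Given one or both endpoints, the path is an affine function of them plus an independent Gaussian process. Marginals of log-concave functions are log-concave [19]. Apply this to polygonal approximations of the Gaussian process and pass to the limit by dominated convergence.

Raising $\zeta_a$ by $\delta$ raises the later path by $\delta\,\epsilon(\cdot-a)$. Hence $h'(z)=\mathbb E[S_a\Lambda_{(a,0]}\mid\zeta_a=z]$, and $\alpha h'$ is integrable. The function $\alpha h$ is positive, log-concave and integrable, so its derivative is integrable with integral zero. Consequently

$$\Pi(S_a)=\frac{\int\alpha h'}{\int\alpha h}=-\frac{\int\alpha'h}{\int\alpha h}=\Pi(\chi(\zeta_a)),\qquad\chi=-(\log\alpha)',$$

where we take the right derivative. The function $\chi$ is nondecreasing, and it is nonconstant because $\alpha$ is integrable.

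A spike at $t>a$ leaves $\alpha$ unchanged. The same identity, including integrability, thus holds for $N+t$ with the same $\chi$. By Lemma 7,

$$W(a,t)=\frac{\operatorname{Cov}_\Pi(\chi(\zeta_a),g(u_t))}{\Pi(g(u_t))}>0.\qquad∎$$

### 4.4 The shape of the window

*Proof of Theorem 3(b).* Identity (11) holds for every gain satisfying (G). Put $u=\bar u+\sqrt v\,\xi$. As $v\to0$, the posterior density of $\xi$ relative to its prior tends to one, and

$$\frac{S_a(u,N)-S_a(\bar u,N)}{\sqrt v}\to\int_{(a,0]}\epsilon(s-a)\,\xi_s\big[\psi'(\bar u_s)\,dN_s-g''(\bar u_s)\,ds\big],\qquad\frac{g(u_t)-g(\bar u_t)}{\sqrt v}\to g'(\bar u_t)\,\xi_t.$$

All these terms are dominated by $Ce^{C\|\xi\|_\infty}$. Since $\mathbb E\,\xi_s\xi_t=e^{-(s-a)}e^{-(a-t)}$, we obtain (7).

If $g''(z)<0$, take $\bar u\equiv z$ and no spikes. If $\psi'(z)>0$, take $\bar u\equiv z$ and sufficiently many spikes after $a$. In both cases (7) is positive for small $v$. ∎

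*Proof of Theorem 3(c).* Let $\hat g^{\,t}_s$ be the posterior rate for $N+t$. Then

$$\beta\epsilon(t-a)-W_L(a,t)=\beta\int_a^0\epsilon(s-a)(\hat g^{\,t}_s-\hat g_s)\,ds,$$

and $\hat g^{\,t}_s>\hat g_s$ by Lemma 7.

Reweighting the Gaussian prior by $e^{\beta\zeta_t}$ shifts $\zeta_r$ by $\beta ve^{-|r-t|}$. Put $c_r=\exp(\beta^2ve^{-|r-t|})$, and let $\Pi^\theta$ be $\Pi_L$ reweighted by $\exp\big(-\theta\int(c_r-1)g(u_r)\,dr\big)$. The shift multiplies the spike factors of $\Lambda$ by constants, so $\hat g^{\,t}_s=c_s\Pi^1(g(u_s))$. By Lemma 7,

$$\frac{d}{d\theta}\Pi^\theta(g(u_s))=-\int_{-L}^0(c_r-1)\operatorname{Cov}_{\Pi^\theta}(g(u_s),g(u_r))\,dr\le0.$$

Thus $\hat g^{\,t}_s\le c_s\hat g_s$, which is (8). As $g_0\to0$ the extra weight tends to one, and dominated convergence gives the last claim. ∎

## 5 Supplementary Information

The reduction to one dimension rests on three questions. Section 5.1 asks how much recent spikes can change the posterior of slow variables. Section 5.2 asks whether that posterior can retain large collective fluctuations. Section 5.3 asks whether the reduced filter remembers its initial state. The remaining sections prove Theorems 1, 2 and 4 and the two propositions. Unless stated otherwise, $o(1)$ means convergence to zero in probability as $d\to\infty$.

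### 5.1 Recent spikes do not change the slow variables

**Lemma 8.** *Let $y_t$ be a square-integrable, vector-valued function of $(w_t,b_t)$, and let $m_t=\mathbb E[y_t\mid\mathcal F_t]$. For $s<t$,*

$$\mathbb E|m_t-m_s|^2\le2\|y_0\|_{L^2}\|y_t-y_s\|_{L^2}.$$

*Proof.* Stationarity gives $\mathbb E|m_t|^2=\mathbb E|m_s|^2=\mathbb E\,y_s^\top m_s$. Also $\mathbb E\,m_t^\top m_s=\mathbb E\,y_t^\top m_s$. The left side therefore equals $2\,\mathbb E(y_s-y_t)^\top m_s$. Now use Cauchy–Schwarz. ∎

Apply the lemma to $w/\sqrt d$, $b$, $w_i$ and $w_iw_j$, and note that (W) gives $v_t=q-Q(\mu_t,\mu_t)+o(1)$. Uniformly for bounded $|t-s|$, we obtain

$$Q(\mu_t-\mu_s,\mu_t-\mu_s),\quad\hat b_t-\hat b_s,\quad\Sigma_{ij,t}-\Sigma_{ij,s},\quad v_t-v_s\ \longrightarrow0.\tag{12}$$

The convergence holds in every $L^p$, because all moments are bounded.

Fix a starting time $s$. For a vector $y$ and $t\ge s$, put $Z_t(y)=d^{-1/2}\int_s^t\epsilon(t-r)\,y^\top dM_r$. Doob's inequality, (W) and (12) give, uniformly on bounded intervals,

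$$\begin{aligned}u_t&=e^{s-t}u_s+(1-e^{s-t})\,b_s+Z_t(w_s)+o(1),\\ \bar u_t&=\bar u^\circ_t+o(1),\qquad\bar u^\circ_t:=e^{s-t}\bar u_s+(1-e^{s-t})\,\hat b_s+Z_t(\mu_s).\end{aligned}\tag{13}$$

The frozen potential $\bar u^\circ$ does not depend on output spikes after $s$. Doob's inequality also shows that the suprema of $|u|$ and $|\bar u|$ on bounded intervals are bounded in $L^2$.

We use the following central limit theorem.

**(CLT)** Let $y^1,\dots,y^k$ be random vectors whose coordinates have bounded fourth moments. Suppose that these vectors, together with some auxiliary variables, are independent of the inputs after $s$. Suppose also that the auxiliary variables and the matrix $Q(y^l,y^m)$ converge jointly in law. Then the processes $Z(y^l)$ converge jointly with them. Given the limiting variables, the limit is a centred Gaussian OU process started at zero, whose stationary covariance is the limiting matrix.

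Indeed, conditionally on the vectors, the processes $d^{-1/2}(y^l)^\top M$ are Lévy martingales with covariance $2Q(y^l,y^m)$ per unit time. Their jumps are at most $\max_{l,i}|y^l_i|/\sqrt d=o(1)$. The martingale central limit theorem [20, Theorem 7.1.4] gives Brownian limits, of which $Z$ is a continuous function.

### 5.2 Posterior errors are asymptotically orthogonal

**Lemma 9.** *Let $w=w_0$, and let $w'$ be drawn from its posterior given $\mathcal F_0$, using independent randomness. Then, in $L^2$,*

$$b_0-\hat b_0\to0,\quad Q(w-\mu,\mu)\to0,\quad Q(w-\mu,w'-\mu)\to0,\quad Q(w-\mu,w-\mu)-v\to0.$$

*Proof.* We show that a bounded amount of further data reveals $b_0$ and $Q(w,w')$. By Lemma 8, such data cannot appreciably move the posterior mean, so both must already be known.

It suffices to work along a subsequence on which $(u_0,b_0,Q(w,w'))$ converges in law. Call the last two limits $b$ and $r$. Take $s=0$ and define

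$$A_K=\frac1K N((0,K]),\qquad B_K=\frac1K\int_0^KZ_t(w')\,dN_t.$$

By (13) and (CLT), $(u,Z(w'))$ converges to an OU process with stationary mean $(b,0)$, variances $q$ and covariance $r$. The spike train converges jointly, since its conditional law is continuous in $u$ in total variation.

Let $G(b)=\mathbb E\,g(b+\sqrt q\,\xi_0)$, with $\xi_0$ standard normal. In the limit model, the ergodic theorem and Gaussian integration by parts give

$$(A_K,B_K)\to\big(G(b),\,rG'(b)\big)\quad\text{in probability as }K\to\infty.$$

Since $G'>0$, the map $(b,r)\mapsto(G(b),rG'(b))$ is a homeomorphism onto an open set. For each $\delta>0$, there are therefore a $K$ and a bounded continuous function of $(A_K,B_K)$ that estimates $(b,r)$ with mean square error below $\delta$. By uniform integrability, the same function estimates $(b_0,Q(w,w'))$ with error below $\delta$ for large $d$.

This estimator is measurable with respect to $\mathcal F_K$ and $w'$, and conditional expectations do at least as well. Given $\mathcal F_K$, the draw $w'$ carries no further information about $(w,b_0)$. Hence

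$$\mathbb E\big(b_0-\mathbb E[b_0\mid\mathcal F_K]\big)^2+\mathbb E\,Q\big(w-\mathbb E[w\mid\mathcal F_K],\,w'\big)^2\le\delta.$$

By (W) and (12), replacing the conditional expectations by $\hat b_0$ and $\mu$ changes the left side by a vanishing amount. As $\delta$ is arbitrary, $b_0-\hat b_0$ and $Q(w-\mu,w')$ tend to zero in $L^2$.

Averaging over $w'$ gives the second claim, and subtracting gives the third. For the fourth, expand

$$Q(w-\mu,w-\mu)=Q(w,w)-Q(\mu,\mu)-2Q(w-\mu,\mu).\qquad∎$$

For $b\in\mathbb R$ and $v\in[0,q]$, define the *stationary reduced model* on $\mathbb R$ as follows. The processes $\bar u$ and $\zeta$ are independent stationary OU processes with means $b$ and $0$ and variances $q-v$ and $v$. The potential is $u=\bar u+\zeta$, and $N$ is conditionally Poisson with rate $g(u)$.

**Lemma 10.** *Suppose $(b_0,v_0)$ converges in law to $(b,v)$ along a subsequence. Then $(b_0,v_0,\bar u,u,N)$ converges in law, on bounded intervals, to the stationary reduced model with random parameters $(b,v)$.*

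*Proof.* By Lemma 9, the matrix of $Q$ on the vectors $\mu_s$ and $w_s-\mu_s$ is $\operatorname{diag}(q-v_s,v_s)+o(1)$. Apply (12), (13) and (CLT). On a fixed interval, the initial values in (13) contribute $O(e^s)$ in $L^2$, uniformly in $d$. Let $s\to-\infty$. The spike train converges jointly as before. ∎

### 5.3 The reduced filter forgets its initial state

In the stationary reduced model with fixed $(b,v)$, let

$$\mathcal B_L=\sigma(\bar u,N_{(-L,0]})\ \subset\ \mathcal A=\sigma(\bar u,N_{\le0})\ \subset\ \mathcal A_L=\sigma(\bar u,N_{\le0},\zeta_{\le-L}).$$

For $\phi$ as in Theorem 1 and $L>T$, we have $\mathbb E[\phi\mid\mathcal B_L]=\Pi_L(\phi)$. By the Markov property, $\mathbb E[\phi\mid\mathcal A_L]$ is given by (4) with the bias started at its true value $\zeta_{-L}$. We denote it by $\Pi_L^*(\phi)$.

**Lemma 11.** *The quantity $e_L(b,v)=\mathbb E(\Pi^*_L(\phi)-\Pi_L(\phi))^2$ tends to zero as $L\to\infty$, uniformly on compact subsets of $\mathbb R\times[0,q]$.*

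*Proof.* The case $v=0$ is trivial, so let $v>0$. Consider the conditional mutual information $I_L=I(N_{(0,1]};\zeta_{\le-L}\mid\mathcal A)$. Stationarity, the chain rule and the Markov property give

$$\sum_{L=0}^{n-1}I_L=I(N_{(0,n]};\zeta_{\le0}\mid\bar u,N_{\le0})\le I(N_{(0,n]};\zeta_0\mid\bar u)\le I(\zeta_1;\zeta_0)+I(N_{(0,1]};\zeta_0\mid\bar u,\zeta_1).$$

The first term on the right equals $-\frac12\log(1-e^{-2})$. The second is at most the mean relative entropy of the spike law from a unit-rate Poisson law. That is $\mathbb E\,\kappa(g(u_0))<\infty$, where $\kappa(z)=z\log z-z+1$. Hence $I_L\to0$.

By Pinsker's inequality, $N_{(0,1]}$ has the same conditional law given $\bigcap_L\mathcal A_L$ as given $\mathcal A$. Under both conditionings it is a Cox process with intensity $g(u)$. The law of a Cox process determines the law of its intensity measure [21, Chapter 13]. Since $u$ is continuous and $g$ is injective, the two conditional laws of $\zeta_0$ agree. By backward and forward martingale convergence, the laws of $\zeta_0$ given $\mathcal A_L$ and given $\mathcal B_L$ converge weakly, almost surely, to this common limit.

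Shift this statement to time $-T$. The quantities $\Pi_L^*(\phi)$ and $\Pi_L(\phi)$ arise by running the OU process from the two filtering laws at $-T$ and reweighting by $\Lambda_{(-T,0]}$. By (C1) and bounded convergence, $e_L(b,v)\to0$.

Finally, $e_L$ is nonincreasing in $L$, because $\mathcal A_L$ decreases and $\mathcal B_L$ increases. It is continuous in $(b,v)$ by (C1), on writing $\bar u$ and $\zeta$ as shifted and scaled standard OU processes. Dini's theorem gives uniformity. ∎

### 5.4 Derivation of the reduced model

*Proof of Theorem 1.* Fix $L>T$, freeze at $s=-L$ as in (13), and put $v^\circ=v_{-L}$. Let $\mathcal G$ be generated by $\mathcal F_{-L}$ and all inputs. Define three random laws:

- $\lambda_d$, the law of $(f,u_{-L})$ given $\mathcal F_{-L}$;
- $\pi_d$, the law of $(f,u_{[-L,0]})$ given $\mathcal G$;
- $\tilde\pi_d$, the law of $\bar u^\circ+\sqrt{v^\circ}\,\xi$ given $\mathcal G$, with $\xi$ an independent standard OU process.

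Given $\mathcal G$, the spike train has density $\pi_d(\Lambda)$. Bayes' rule, together with (12), (13) and (C2), gives

$$\mathbb E\big|\langle f\phi\rangle-\langle f\rangle\Pi_L(\phi)\big|=\mathbb E\int\Big|\pi_d(f\phi\Lambda)-\pi_d(f\Lambda)\frac{\tilde\pi_d(\phi\Lambda)}{\tilde\pi_d(\Lambda)}\Big|\,d\mathsf P+o(1).\tag{14}$$

The random laws are tight because their mean measures are. Starting from any subsequence, pass to a further one on which $\Theta_d=(\lambda_d,\hat b_{-L},v^\circ,\bar u^\circ)$ and $\pi_d$ converge jointly. Call the limits $\Theta=(\lambda,b,v,\bar u)$ and $\pi$.

We first identify $\pi$. Draw two weight paths independently from their law given $\mathcal F_{-L}$, which is also their law given $\mathcal G$. Let $u^1,u^2$ be their potentials. By (13) and Lemma 9,

$$u^l_t-\bar u^\circ_t=e^{-L-t}(u^l_{-L}-\bar u_{-L})+Z_t(w^l_{-L}-\mu_{-L})+o(1),\qquad l=1,2.$$

The matrix of $Q$ on $\mu_{-L}$, $w^1_{-L}-\mu_{-L}$ and $w^2_{-L}-\mu_{-L}$ is $\operatorname{diag}(q-v^\circ,v^\circ,v^\circ)+o(1)$. Apply (CLT), with $\lambda_d$, $\hat b_{-L}$, $v^\circ$, the initial potentials and the two values of $f$ as auxiliary variables.

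In the limit, the two samples are independent given $\Theta$ and have a common law $\pi_\Theta$. Under this law, $(f,u_{-L})\sim\lambda$. The difference $u-\bar u$ then evolves as an OU process with stationary variance $v$, driven by independent noise. For bounded continuous $\Phi$, it follows that

$$\mathbb E[\pi(\Phi)\mid\Theta]=\pi_\Theta(\Phi),\qquad\mathbb E[\pi(\Phi)^2\mid\Theta]=\pi_\Theta(\Phi)^2.$$

Thus $\pi=\pi_\Theta$ almost surely.

Now draw $(f,u)$ from $\pi_\Theta$, and then $N$ with rate $g(u)$. By (C1), expression (14) converges to

$$\mathbb E\big|\mathbb E[f\,(\phi-\Pi_L(\phi))\mid\Theta,N]\big|.$$

The description of $\pi_\Theta$ gives $\mathbb E[\phi\mid\Theta,N,f,u_{-L}]=\Pi_L^*(\phi)$. The limit is therefore at most $\mathbb E|\Pi_L^*(\phi)-\Pi_L(\phi)|$. By Lemma 10, $(b,v,\bar u,u,N)$ follows the stationary reduced model, so this is at most $(\mathbb E\,e_L(b,v))^{1/2}$.

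The functions $e_L$ are uniformly bounded, and $\mathbb Eb^2$ is bounded over all subsequences. Lemma 11 shows that the bound tends to zero as $L\to\infty$, uniformly over subsequences. ∎

### 5.5 Derivation of the learning rule

*Proof of Theorem 2.* The inserted spike replaces $u$ by $u^+=u+d^{-1/2}w_{i,a}\,\epsilon(\cdot-a)$. With $\rho=\Lambda(u^+)/\Lambda(u)$,

$$\langle f\rangle^+-\langle f\rangle=\operatorname{Cov}(f,\rho-1)/\langle\rho\rangle.$$

Let $n=N((a,0])$, $\Gamma=\int_a^0g(u)$ and $\Gamma^+=\int_a^0g(u^+)$. Since $n$ is tight and $\mathcal F_0$-measurable, we may work on $\{n\le k\}$ for a fixed $k$. We claim that

$$\mathbb E\Big[\mathbf 1_{n\le k}(1+|f|)\,\big|\sqrt d\,(\rho-1)-w_{i,a}S_a\big|\Big]\to0.\tag{15}$$

Under $\mathbb P^+=\rho\,\mathbb P$, the weights and inputs keep their law, and $n$ is conditionally Poisson with mean $\Gamma^+$. For every $p$,

$$\sup_{\gamma>0}\gamma^p\,\mathbb P(\mathrm{Poisson}(\gamma)\le k)<\infty.$$

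Hence $\Gamma\mathbf 1_{n\le k}$ has bounded moments under $\mathbb P$, and $\Gamma^+\mathbf 1_{n\le k}$ has bounded moments under $\mathbb P^+$. Since $|S_a|\le C(n+\Gamma)$, the term containing $S_a$ in (15) is bounded in $L^2$.

We split the expectation into three parts.

1. On $\{|w_{i,a}|>\sqrt d\}$, the term containing $\rho$ contributes at most $2\sqrt d\,\mathbb E[1+|f|;\,|w_{i,a}|>\sqrt d]$. This tends to zero by the moment bounds, as does the term containing $S_a$.

2. On $\{|w_{i,a}|\le\sqrt d\}$, the ratio $\Gamma^+/\Gamma$ is bounded above and below, and
$$\sqrt d\,|\rho-1|\le(1+\rho)\sqrt d\,|\log\rho|\le C(1+\rho)\,|w_{i,a}|\,(n+\Gamma).$$
Apply Cauchy–Schwarz under $\mathbb P$ and $\mathbb P^+$. The part where $|w_{i,a}|+\sup_{[a,0]}|u|>K$ is then small for large $K$, uniformly in $d$.

3. On the remaining event, Taylor's theorem bounds the difference in (15) by $Cd^{-1/2}$, with $C$ depending on $k$ and $K$.

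This proves (15). By (W) we may replace $w_{i,a}$ by $w_i=w_{i,0}$. Therefore

$$\sqrt d\,(\langle f\rangle^+-\langle f\rangle)=\langle fw_iS_a\rangle-\langle f\rangle\langle w_iS_a\rangle+o(1).$$

It remains to apply Theorem 1 after truncation. Clip $fw_i$ and $w_i$ to $[-K,K]$, and let $S_a^K$ be $S_a$ evaluated at the potential clipped to $[-K,K]$. Then $\mathbf 1_{n\le k}S_a^K$ is an admissible $\phi$. The moment bounds give

$$\mathbb E\big[\mathbf 1_{n\le k}|S_a-S_a^K|^2\big]\le C\,\mathbb P\big(\sup\nolimits_{[a,0]}|u|>K\big)^{1/2}.\tag{16}$$

Thus all truncation errors under $\langle\cdot\rangle$ are small in probability for large $K$, uniformly in $d$.

For the error under $\Pi_L$, fix $L$ and use Lemma 10 with the argument for (C2). Along subsequences, $\Pi_L(|S_a-S_a^K|)$ converges in law to its value in the stationary reduced model. There it is a true conditional expectation, and (16) holds again. This error is therefore small uniformly in $L$ and in the subsequence.

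Letting $K\to\infty$ gives $\langle fw_iS_a\rangle\approx\langle fw_i\rangle D_{a,L}$ and $\langle w_iS_a\rangle\approx\langle w_i\rangle D_{a,L}$, which proves (6). ∎

### 5.6 The window carries over to the exact filter

*Proof of Theorem 4.* Apply Theorem 2 to $f=w_j$. By (12), (13) and (C2), we may replace $\Sigma_{ji}$, $\bar u$ and $v$ on its right side by their versions frozen at $-L$. These do not depend on output spikes in $(-T,0]$.

Let $p$ be the density of $t$. Mecke's formula for Poisson processes [21, Theorem 4.1], applied given the weights and inputs, yields for any set $E$ of data

$$\mathbb P\big((X,N+t)\in E\big)=\mathbb E\Big[\mathbf 1_E(X,N)\sum_{s\in N}\frac{p(s)}{g(u_s)}\Big].$$

Restricting to bounded spike counts and to rates bounded below gives

$$\mathbb P\big((X,N+t)\in E\big)\le\|p\|_\infty K(K+1)\,\mathbb P\big((X,N)\in E\big)+\mathbb P\Big(N((-T,0])>K\text{ or }\inf_{[-T,0]}g(u)<\tfrac1K\Big).$$

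The last term is small for large $K$, uniformly in $d$. Every relation $\approx$ between functions of the data therefore remains true at $N+t$. Subtract the relations for $N+t$ and $N$, and undo the freezing. This proves (9).

For (10), it suffices to treat subsequences as in Lemma 10. For each $L$, (C2) shows that $(v,t,W_L)$ converges in law to its counterpart in the stationary reduced model.

In that model, condition on $(b,v)$. Martingale convergence gives $D_{a,L}(N)\to\mathbb E[S_a\mid\mathcal A]$ almost surely. The limit is the posterior mean of $S_a$ on $[-T,0]$ with initial law

$$p_0=\operatorname{Law}(\zeta_{-T}\mid\bar u,N_{\le-T}).$$

By Mecke's formula, the law of the data with $N+t$ is absolutely continuous with respect to that with $N$. The same convergence thus holds for $N+t$. Hence $W_L\to W_\infty$ almost surely, where $W_\infty$ is the window with initial law $p_0$.

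The law $p_0$ is a weak limit of filters started at finite times. Those are log-concave by Section 4.3, and weak limits of log-concave laws are log-concave [22]. Also, $p_0$ has all exponential moments almost surely, since it is a conditional law of a Gaussian variable. Section 4.3 now gives $\operatorname{sgn}(t-a)W_\infty>0$ almost surely on $\{v>0\}$.

By (9), for every $\delta>0$, the upper limit of the probability in (10) is at most

$$\mathbb P\big(v\ge\eta,\ \operatorname{sgn}(t-a)W_\infty\le\delta\big).$$

This tends to zero with $\delta$. ∎

### 5.7 Uncertainty persists under drift

*Proof of Proposition 5.* With $\kappa$ as in Lemma 11, let $J=\int_{-\tau_d}^0\mathbb E[\kappa(g(u_t))\mid X]\,dt$. We first show that $J/d$ is bounded in probability.

Suppose $g$ grows polynomially. Given the weights, $u_t$ has mean $\int\epsilon(t-s)\,b_s\,ds$, and its $k$th cumulant for $k\ge2$ is $\nu d^{-k/2}\sum_i\int\epsilon(t-s)^kw_{i,s}^k\,ds$. So $u_t$ has bounded moments, and $\mathbb EJ=O(d)$.

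Suppose instead that $\omega$ is centred Gaussian. Given $X$, $u_t$ is centred Gaussian with variance at most $Cd^{-1}\sum_ix_{i,t}^2$, where $x_{i,t}=\int\epsilon(t-s)\,dX_{i,s}$. We have $x_{i,t}\le e\,x_{i,\lceil t\rceil}$. At each integer time, $d^{-1}\sum_ix_{i,t}^2$ exceeds its mean by one with probability $O(d^{-2})$, by a fourth-moment bound. A union bound shows that the variance is bounded on $[-\tau_d,0]$ with probability tending to one. Since $g$ grows at most exponentially, $J=O(d)$ on that event.

Condition on inputs in the event $\Omega=\{J\le Kd\}$. The output spikes in $(-\tau_d,0]$ carry at most $J$ nats about the weights, even given all earlier weights and spikes. The Markov property and the Gaussian maximum-entropy bound give

$$\tfrac12\sum_i\mathbb E\big[\log(2\pi e\,\Sigma_{ii})\mid X\big]\ \ge\ d\,H(\omega(1)\mid\omega(0))-Kd.$$

The event $\Omega$ is symmetric in the synapses, so $\mathbb E[\log\Sigma_{ii};\Omega]\ge-C$ for each $i$. Concavity of the logarithm gives the same bound for $v$. The means of $\Sigma_{ii}$ and $v$ are bounded, so the negative parts of their logarithms have bounded mean on $\Omega$. Apply Markov's inequality and then let $K\to\infty$. ∎

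### 5.8 The sampled potential

*Proof of Proposition 6.* Given $\mathcal F_0$, the process $e^t(u^{\rm s}_t-\bar u_t)$ has independent centred Gaussian increments. It can thus be written as $B(V_t)$, where $B$ is an independent Brownian motion and

$$V_t=\frac1d\sum_i\int_{-\infty}^te^{2r}\,\Sigma_{ii,r}\,dX_{i,r}.$$

The compensator of $V_t$ is $\int_{-\infty}^t2e^{2r}v_r\,dr$, and its martingale part has variance $O(1/d)$. By (12) and Doob's inequality, $\sup_{t\le0}|V_t-ve^{2t}|\to0$ in probability. The process $\zeta_t=e^{-t}B(ve^{2t})$ is a stationary OU process with variance $v$. Local uniform continuity of $B$ completes the proof. ∎
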